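\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\mH}{\mathbf H}
\newcommand{\cT}{\mathcal T}
\newcommand{\cM}{\mathcal M}
\newcommand{\cJ}{\mathcal J}
\newcommand{\FF}{\mathbb F}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\gen}{gen}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title[Equidistribution and asymptotic exactness]{On error equidistribution and the asymptotic exactness of Temple--Kato like estimates on planar adaptive meshes}
\author{Claude}
\date{Autonomous unpublished manuscript}

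\begin{document}

\begin{abstract}
We study the standard adaptive finite element loop for finitely many Dirichlet eigenvalues of the Laplacian on a Lipschitz polygon, each taken with its full multiplicity. The loop uses elements of a fixed degree $p$, residual indicators and newest vertex bisection of a compatibly labelled mesh. It marks by the maximum strategy with any parameter, or by the sorted D\"orfler strategy with a small parameter. We prove that, from some step on, the joint energy error of the eigenvectors on \emph{every one} of the $N$ triangles is of exact order $N^{-(p+1)/2}$. As a consequence, the hierarchical estimator obtained from a linear solve with degree $p+1$ is asymptotically exact, in spite of corner singularities. Its effectivity index is $1+O(N^{-(p+3)/(2p+4)})$. Under a nondegeneracy condition it is $1+O(N^{-1}\log N)$, which is sharp when the derivatives of order $p+1$ of the eigenfunctions are unbounded. The eigenvectors also converge at the optimal rate in $L^q$, $q<\infty$, and up to a logarithm in the maximum norm.
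\end{abstract}
\maketitle

\section{Introduction}

The aim of this article is to prove that a computable eigenvalue estimator becomes exact along the meshes which an adaptive method actually produces. Grubi\v si\'c \cite{Gru} showed that the $\mH^{-1}$-norm of the residual bounds the error in the lowest eigenvalue of a positive definite operator $\mH$ from both sides. For finite elements on a polygon he proposed to evaluate this norm with elements of the next higher degree. He also outlined a framework for proving asymptotic exactness, and left its application to finite elements for later work.

Whether the computable estimator is asymptotically exact depends on how the error is distributed over the mesh. Raising the degree does not improve the order of approximation on a triangle which touches a reentrant corner, so the share of the error on such triangles has to tend to zero. Since the work of Babu\v ska and Rheinboldt \cite{BR}, adaptive methods have been designed with the intention of giving every element the same share. Our main result says that the standard method achieves this up to a constant.

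We consider the Dirichlet Laplacian on a Lipschitz polygon, and a finite set of eigenvalues taken with their full multiplicities. The method uses Lagrange elements of any fixed degree $p$, residual indicators and newest vertex bisection. The initial mesh is compatibly labelled and need not be fine. Marking is by the maximum strategy with any parameter, or by the sorted D\"orfler strategy with a parameter below a problem dependent bound. Let $u$ be the tuple of Ritz vectors on the $\ell$-th mesh $\cT_\ell$, let $v$ be the tuple of their projections onto the eigenspaces, and put $N_\ell=\#\cT_\ell$. We prove that, for large $\ell$,
\begin{equation}\label{intro}
 c\,N_\ell^{-(p+1)/2}\le\|\nabla(v-u)\|_{L^2(T)}\le C\,N_\ell^{-(p+1)/2}
 \qquad\text{for every }T\in\cT_\ell .
\end{equation}

This is Theorem \ref{thm:main}. It is prepared in Sections \ref{sec:frame} and \ref{sec:local}, and it yields convergence rates in all $L^q$-norms. In Section \ref{sec:exact} we deduce the asymptotic exactness, with a rate. Section \ref{sec:source} treats the Poisson equation with a polynomial right-hand side of degree at most $p$.

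\subsection{A comparison with earlier results}
The closest work can be arranged in four groups.
\begin{enumerate}
\item \emph{Equivalence of the hierarchical estimator and the error.} Saturation with some constant below one is established in \cite{DN}, for eigenvalues in \cite{CGMM}, and uniformly in the degree in \cite{DL}. The approach of \cite{Gru} was developed in \cite{GO,GGHO}, and \cite{GO} contains an abstract framework for asymptotic exactness. These results do not show that the saturation constant tends to zero along the adaptive loop.
\item \emph{Asymptotic exactness under hypotheses on the mesh.} See \cite{BM,BX} and, for corner singularities, \cite{WZ}. There the grading or structure of the meshes is an assumption. In one dimension the feedback process itself was analyzed in \cite{BV}.
\item \emph{Optimality in the energy norm.} See \cite{BDD,Ste07,CKNS}, for eigenvalues \cite{DHZ,Gal}, and for a modified maximum strategy \cite{DKS}. These theorems concern the total error. They leave open the possibility that a fixed share of it stays on one triangle.
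\item \emph{Weaker norms.} An $L^2$-optimal method for convex domains is given in \cite{DS}. It uses different indicators and enforces a mild grading. Pointwise estimators go back to \cite{Noc}. For eigenvalue problems they are studied in \cite{LLX}, where the optimal rate is observed numerically.
\end{enumerate}
We know of no earlier proof of \eqref{intro}, or of asymptotic exactness for singular solutions along the unmodified loop, in more than one dimension.

Our argument uses neither an energy contraction nor a comparison with optimal meshes. Its steps are the following.
\begin{itemize}
\item Bound the mean oscillation of the error by the largest indicator, without a logarithm.
\item Deduce that large indicators occur only where the eigenfunctions are hard to approximate, and that they do occur near the hardest triangles.
\item Count the triangles which can be marked before the largest local approximation error is halved.
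\end{itemize}
We borrow $W^{2,1}$-duality from \cite{Noc}, hole filling from \cite{Wid}, the discrete Caccioppoli inequality from \cite{NS,DGS}, and the plain convergence argument from \cite{GMZ}.

\subsection{Connection with the Temple--Kato inequality}
Let $(\mu_i,u_i)$ be a Ritz pair and put $e_i=\mu_i\mH^{-1}u_i-u_i$. Then $\|\nabla e_i\|$ is the $\mH^{-1}$-norm of the residual, the quantity which enters the Temple--Kato like inequalities of \cite{Gru}. Let $\hat e_i$ be the Galerkin approximation of $e_i$ of degree $p+1$. For $p=1$ the number $\|\nabla\hat e_i\|^2/\mu_i$ is the hierarchical estimator of $(\mu_i-\lambda_i)/\mu_i$ from \cite[Section 5.1]{Gru}. On fine meshes, Lemma \ref{lem:TK} below gives
\begin{equation}\label{split}
 \mu_i-\lambda_i=\|\nabla\hat e_i\|^2+\|\nabla(e_i-\hat e_i)\|^2+O(\|e_i\|^2).
\end{equation}
If the meshes are quasi-uniform and the eigenfunction has a corner exponent below $p$, then the second term has the same order as the left-hand side. Exactness must therefore come from the adaptive process.

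\section{A perturbation framework for finite element eigenvectors}\label{sec:frame}

We use the following notation.
\begin{itemize}
\item $\Omega\subset\R^2$ \dots\ a bounded connected open polygon with Lipschitz boundary.
\item $\mH$; $\lambda_1\le\lambda_2\le\cdots$ \dots\ the Dirichlet Laplacian $-\Delta$ on $\Omega$; its eigenvalues.
\item $\cJ$ \dots\ a finite nonempty set of indices such that $i\in\cJ$ and $\lambda_j=\lambda_i$ imply $j\in\cJ$.
\item $\Phi=(\phi_i)_{i\in\cJ}$; $E_i$ \dots\ real orthonormal eigenfunctions; the orthogonal projection onto the eigenspace of $\lambda_i$.
\item $(\cdot,\cdot)$, $\|\cdot\|$; $\|\cdot\|_G$ \dots\ the scalar product and norm of $L^2$; the norm of $L^2(G)$. Functions in $H^1_0(\Omega)$ are extended by zero. Derivatives of order two or more are integrated over $G\cap\Omega$ only.
\item $\PP_p$ \dots\ polynomials of degree at most $p$, or tuples of them. The degree $p\ge1$ is fixed.
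\item $\lesssim$, $\asymp$ \dots\ one-sided and two-sided bounds whose constants depend only on $\Omega$, $p$, $\cJ$ and the initial mesh. From Section \ref{sec:equi} on they may also depend on the marking parameter.
\end{itemize}
Dropping the index $i$ forms a tuple, as in $u=(u_i)_{i\in\cJ}$. Tuples and tensors carry the Euclidean norm.

\subsection{Meshes and the adaptive loop}
Fix a conforming triangulation $\cT_0$ of $\Omega$ whose refinement edges satisfy the matching condition of \cite{BDD,Ste08}. A \emph{mesh} $\cT$ is a conforming refinement of $\cT_0$ by newest vertex bisection. We write $N=\#\cT$, $h_T$ for the diameter of $T$, and $h_{\cT}=\max_{T\in\cT}h_T$. The union of the triangles of $\cT$ which touch $T$ is $\omega_T$. A statement holds on \emph{fine} meshes if it holds whenever $h_\cT$ is below a suitable positive constant.

Let $\FF$ be the set of all triangles obtainable from $\cT_0$ by repeated bisection. They are uniformly shape regular. Those of generation $j$ do not overlap and have diameter $\asymp2^{-j/2}$. Hence
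\begin{equation}\label{forest}
 \#\{T\in\FF:\ T\subset B(x,R),\ h_T\ge s\}\lesssim(R/s)^2 .
\end{equation}
In a mesh, shape regularity gives $h_{T'}\lesssim h_T+\dist(T,T')$. We can therefore fix $\Lambda\ge8$ such that, for $x\in T\in\cT$ and $s\ge h_T$,
\begin{equation}\label{Lambda}
 \text{every }T'\in\cT\text{ which meets }\overline{B(x,s)}\text{ lies in }B(x,\Lambda s/2).
\end{equation}

Let $V\subset\hat V\subset H^1_0(\Omega)$ be the Lagrange spaces of degrees $p$ and $p+1$ on $\cT$, with nodal interpolants $I$ and $\hat I$. We assume that $\dim V\ge\max\cJ$ on $\cT_0$. Let $(\mu_i,u_i)$, $i\in\cJ$, be the Ritz pairs from $V$, with orthonormal $u_i$. The indicators are
\begin{equation}\label{eta}
 \eta(T)^2=\sum_{i\in\cJ}\Big(h_T^2\|\Delta u_i+\mu_iu_i\|_T^2
 +h_T\|[\partial_nu_i]\|^2_{\partial T\cap\Omega}\Big),
 \qquad \eta_*=\max_{T\in\cT}\eta(T),
\end{equation}
where $[\,\cdot\,]$ denotes the jump. No nonzero polynomial solves $\Delta\psi+\mu\psi=0$ with $\mu>0$, so $\eta_*>0$. We consider two ways of choosing the marked set $\cM\subset\cT$.
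\begin{itemize}
\item[(M)] \emph{Maximum strategy}, $0<\vartheta\le1$. Take all $T$ with $\eta(T)\ge\vartheta\eta_*$.
\item[(D)] \emph{Sorted D\"orfler strategy} \cite{Doe}, $0<\theta<1$. Sort the triangles by decreasing indicators and take the shortest initial segment with $\sum_{\cM}\eta(T)^2\ge\theta\sum_{\cT}\eta(T)^2$.
\end{itemize}
The mesh $\cT_{\ell+1}$ is the coarsest refinement of $\cT_\ell$ in which all triangles of $\cM_\ell$ are bisected. By \cite{BDD} and \cite[Sections 5--6]{Ste08} there is $C_0$, depending only on $\cT_0$, with
\begin{equation}\label{closure}
 N_\ell\le C_0S_\ell,\qquad S_\ell:=N_0+\sum_{j<\ell}\#\cM_j .
\end{equation}
By the same references, for each $T'\in\cT_{\ell+1}\setminus\cT_\ell$ there is $T\in\cM_\ell$ with
\begin{equation}\label{locality}
 \gen(T')\le\gen(T)+1,\qquad \dist(T,T')\lesssim h_{T'} .
\end{equation}

\subsection{Standard tools}
All interior angles of $\Omega$ are below $2\pi$. Hence, by \cite[Section 4.4]{Gri} and the Sobolev embedding, every $\psi\in H^1_0(\Omega)$ with $\Delta\psi\in L^2(\Omega)$ satisfies
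\begin{equation}\label{reg}
 \|\psi\|_{L^\infty}+\|\nabla\psi\|_{L^4}+\|D^2\psi\|_{L^{4/3}}\lesssim\|\Delta\psi\|_{L^{4/3}} .
\end{equation}
For $T\in\FF$ and any $P\in\PP_p$, scaling and the Bramble--Hilbert lemma give
\begin{equation}\label{interp}
 \|\psi-I\psi\|_{L^\infty(T)}+\|\nabla(\psi-I\psi)\|_T+\|\nabla(\psi-\hat I\psi)\|_T
 \lesssim h_T^{1/2}\|D^2(\psi-P)\|_{L^{4/3}(T)} .
\end{equation}

Let $x\in\overline\Omega$ and $B_t=B(x,t)$. A \emph{cutoff for $B_t$} is a smooth function $0\le\chi\le1$, supported in $B_{2t}$, with $\chi=1$ on $B_t$ and $|D^k\chi|\lesssim t^{-k}$. A constant $c$ is \emph{admissible} if $c=0$ or $\overline{B_{2t}}\subset\Omega$. In either case $\chi(\psi-c)\in H^1_0(\Omega)$ for $\psi\in H^1_0(\Omega)$.

Let $A$ be $B_{8t}$ or $B_{\Lambda t}$. If $t\le t_0$, where $t_0$ depends on $\Omega$, we also allow $A=B_{8t}\setminus B_t$ and $A=B_{\Lambda t}\setminus B_{t/\Lambda}$. Every $\psi\in H^1_0(\Omega)$ has an admissible $c$ with
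\begin{equation}\label{poinc}
 \|\psi-c\|_A\lesssim\inf_{c'}\|\psi-c'\|_A\lesssim t\|\nabla\psi\|_A .
\end{equation}
Indeed, if $\overline{B_{2t}}\subset\Omega$ we take the mean over $A$. Otherwise the exterior cone condition shows that $\psi$ vanishes on a fixed proportion of $A$, and we take $c=0$.

\subsection{The residual and the eigenvalue error}
For $i\in\cJ$ define
\[
 e_i=\mu_i\mH^{-1}u_i-u_i,\qquad v_i=E_iu_i,\qquad \zeta_i=e_i-(v_i-u_i).
\]
Then $(\nabla e_i,\nabla\psi)=\mu_i(u_i,\psi)-(\nabla u_i,\nabla\psi)$ for $\psi\in H^1_0(\Omega)$, and this vanishes for $\psi\in V$. So $e_i$ is the Galerkin error of a source problem with piecewise polynomial data. The classical residual estimates \cite{Ver} therefore hold without oscillation terms:
\begin{equation}\label{releff}
 \|\nabla e\|^2\lesssim\sum_{T\in\cT}\eta(T)^2,\qquad \eta(T)\lesssim\|\nabla e\|_{\omega_T}.
\end{equation}
In the plane, linear interpolation on $T$ has maximal error $\lesssim\|D^2\psi\|_{L^1(T)}$. Subtracting the linear interpolant and integrating by parts on each triangle, we obtain
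\begin{equation}\label{W21}
 |(\nabla e_i,\nabla\psi)|\lesssim\sum_{T\in\cT}\eta(T)\|D^2\psi\|_{L^1(T)},
 \qquad\psi\in H^1_0(\Omega)\cap W^{2,4/3}(\Omega).
\end{equation}

\begin{lemma}\label{lem:TK}
On fine meshes,
\[
 \big|\mu_i-\lambda_i-\|\nabla e_i\|^2\big|\lesssim\|e_i\|^2,\qquad
 \|\zeta_i\|_{L^\infty}+\|\nabla\zeta_i\|_{L^4}\lesssim\|e_i\| .
\]
Moreover $v=M\Phi$ for a constant matrix $M$ with $\|M\|,\|M^{-1}\|\le2$.
\end{lemma}

\begin{proof}
As $h_\cT\to0$ we have $\mu_i\to\lambda_i$ and $\|u_i-v_i\|\to0$, see \cite{BO}. So the Gram matrix $MM^*$ of $v$ tends to the identity.

Let $m$ be the spectral measure of $\mH$ for $u_i$. Then
\[
 \mu_i-\lambda_i-\|\nabla e_i\|^2=\int\Big(2\mu_i-\lambda_i-\frac{\mu_i^2}s\Big)dm(s),
 \qquad\|e_i\|^2=\int\Big(1-\frac{\mu_i}s\Big)^2dm(s).
\]
At $s=\lambda_i$ the first integrand is $-\lambda_i$ times the second. On the rest of the spectrum the first is bounded and the second is bounded away from zero. This proves the first estimate. The same distinction of cases, applied to $\mH\zeta_i=(\mu_i-\lambda_iE_i)u_i$, gives $\|\mH\zeta_i\|\lesssim\|e_i\|$. Now use \eqref{reg}.
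\end{proof}

\subsection{Local approximability of the eigenfunctions}
For $T\in\FF$, and for a mesh $\cT$, put
\[
 a(T)=\min_{P\in\PP_p}\|\nabla(\Phi-P)\|_T,\qquad a_*=\max_{T\in\cT}a(T).
\]
The number $a(T)$ does not depend on a mesh, and $T'\subset T$ implies $a(T')\le a(T)$. To describe it we need lower as well as upper bounds for the derivatives of $\Phi$.

\begin{definition}\label{def:nd}
We call $\Phi$ \emph{nondegenerate} if there is no point $z\in\overline\Omega$ at which
\[
 \Phi(x)=P(x)+c\,\big(n\cdot(x-z)\big)^{p+2}+o(|x-z|^{p+2})
\]
with $P\in\PP_p$, $c\in\R^{\cJ}\setminus\{0\}$ and $n\in\R^2\setminus\{0\}$.
\end{definition}

This condition will be needed only for the better of the two rates in Section \ref{sec:exact}.

\begin{lemma}\label{lem:struct}
There are a finite set $Z\subset\overline\Omega$, containing the corners, and exponents $\gamma_z>1/2$, $z\in Z$, with the following properties. Put $r(x)=\dist(x,Z)$ and $w(x)=\prod_{z\in Z}|x-z|^{\gamma_z}$. In $\Omega\setminus Z$,
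\begin{gather}
 r^k|D^k\Phi|\lesssim w\qquad(p+1\le k\le p+3),\label{Sup}\\
 r^{p+1}|D^{p+1}\Phi|+r^{p+2}|D^{p+2}\Phi|\gtrsim w.\label{Slow}
\end{gather}
For $z\in Z$ and $R>0$,
\begin{equation}\label{Sint}
 \min_{P\in\PP_p}\|D^2(\Phi-P)\|_{L^{4/3}(B(z,R))}\lesssim R^{\gamma_z-1/2}.
\end{equation}
If $\gamma_z<p+1$, then each term on the left of \eqref{Slow} is $\asymp w$ near $z$. If $\Phi$ is nondegenerate, then $Z$ can be chosen so that $r^{p+1}|D^{p+1}\Phi|\asymp w$ throughout.
\end{lemma}

\begin{proof}
Fix any $z\in\overline\Omega$ and a component $\phi$ of $\Phi$, with eigenvalue $\lambda$. Let $\xi$ be a complex coordinate centred at $z$. Separation of variables gives, near $z$,
\[
 \phi=\sum_\nu|\xi|^{-\nu}J_\nu(\sqrt\lambda\,|\xi|)\re(c_\nu\xi^\nu)
 =\sum_\nu\sum_{l\ge0}b_{\nu,l}|\xi|^{2l}\re(c_\nu\xi^\nu),\qquad b_{\nu,l}\ne0 .
\]
At an interior point $\nu=0,1,2,\dots$ and $c_0$ is real. At a boundary point with angle $\omega<2\pi$, $\nu$ runs through the positive multiples of $\pi/\omega$. The series converges geometrically for small $|\xi|$ and may be differentiated termwise.

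Let $\gamma$ be the smallest number $\nu+2l$ with $c_\nu\ne0$ which is not in $\{0,1,\dots,p\}$. Then $\gamma>1/2$. The terms of lower degree add up to some $P\in\PP_p$. The terms of degree $\gamma$ have different angular frequencies, so their sum $Q$ is nonzero. The $k$-th derivatives of $\phi-P-Q$ are $o(|\xi|^{\gamma-k})$. There are two cases.
\begin{itemize}
\item $Q$ contains a term with $l\ge1$. By minimality $\gamma-2\in\{0,\dots,p\}$. Hence $Q$ is a homogeneous polynomial of degree $\gamma\in\{p+1,p+2\}$, and $|D^\gamma Q|$ is a positive constant.
\item $Q=\re(c\,\xi^\gamma)$ with $c\ne0$. Then $|D^{p+1}Q|$ is a positive multiple of $|\xi|^{\gamma-p-1}$. If $\gamma\ne p+1$, then $|D^{p+2}Q|$ is also a positive multiple of $|\xi|^{\gamma-p-2}$.
\end{itemize}
Let $\gamma_z$ be the least $\gamma$ among the components. We have proved \eqref{Sup} and \eqref{Slow} near $z$, with $|\xi|$ in place of $r$ and $|\xi|^{\gamma_z}$ in place of $w$. We have also proved the assertion about $\gamma_z<p+1$.

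In particular, the common zeros of $D^{p+1}\Phi$ and $D^{p+2}\Phi$ accumulate nowhere in $\overline\Omega$. Let $Z$ be a finite set containing them and the corners. Since $\Phi$ is smooth up to the open edges, compactness gives \eqref{Sup} and \eqref{Slow}. For small $R$, \eqref{Sint} follows by integrating $|D^2(\Phi-P)|\lesssim|\xi|^{\gamma_z-2}$. For other $R$ it follows from \eqref{reg}.

Finally, the two cases show that $|D^{p+1}\Phi|\asymp|\xi|^{\gamma_z-p-1}$ near $z$ whenever $\gamma_z\ne p+2$. If $\gamma_z=p+2$, let $Q$ be the nonzero tuple of polynomials formed by the terms of that degree. The map $\xi\mapsto D^{p+1}Q(\xi)$ is linear. It vanishes at some $\xi\ne0$ only if $Q$ is constant in the direction $\xi$, which Definition \ref{def:nd} excludes. So for nondegenerate $\Phi$ the zeros of $D^{p+1}\Phi$ are finite in number, and we include them in $Z$.
\end{proof}

We shall use that $w\asymp r^{\gamma_z}\lesssim r^{1/2}$, where $z$ is a nearest point of $Z$. Fix $0<c_1\le1/2$ so that $\Omega\cap B(x,c_1r(x))$ is convex for every $x\in\Omega$. On this set $r$ and $w$ are comparable to their values at $x$.

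For each $T\in\FF$ choose a disc $B(x_T,s)\subset T\setminus Z$ with $s=c_0h_T$. Here $c_0>0$ is a fixed small constant, and we require $s\sqrt{\lambda_i}\le1$ for $i\in\cJ$. Write $r_T=r(x_T)\gtrsim h_T$ and $w_T=w(x_T)$.

Let $\rho\ge0$ be a smooth radial function with integral one, supported in the unit disc. For $|\beta|\in\{p+1,p+2\}$ put
\[
 f_\beta(x)=s^{-2}(\partial^\beta\rho)\big((x-x_T)/s\big).
\]
This function is supported in $T$, is bounded by $Ch_T^{-2}$, and annihilates polynomials of degree less than $|\beta|$. Let $\psi$ be an eigenfunction for some $\lambda_i$, $i\in\cJ$. The mean of $\partial^\beta\psi$ over the circle of radius $t\le s$ about $x_T$ is $J_0(\sqrt{\lambda_i}\,t)\,\partial^\beta\psi(x_T)$, and this Bessel factor lies in $[1/2,1]$. Integration by parts and the Poincar\'e inequality give
\begin{equation}\label{mean}
 h_T^{|\beta|}|\partial^\beta\psi(x_T)|\asymp|(f_\beta,\psi)|
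 \lesssim\min_{P\in\PP_{|\beta|-1}}\|\nabla(\psi-P)\|_T .
\end{equation}

\begin{lemma}\label{lem:a}
Let $T\in\FF$ and $b(T)=h_T^{p+1}|D^{p+1}\Phi(x_T)|+h_T^{p+2}|D^{p+2}\Phi(x_T)|$. Then
\begin{equation}\label{ab}
 (h_T/r_T)^{p+2}w_T\lesssim b(T)\asymp a(T)\lesssim(h_T/r_T)^{p+1}w_T .
\end{equation}
For every $K\ge1$ there is a constant $C_K$ such that, with $B=B(x_T,Kh_T)$,
\begin{gather}
 \min_{P\in\PP_p}\|D^2(\Phi-P)\|_{L^{4/3}(B)}\le C_Kh_T^{-1/2}a(T),\label{doubling}\\
 a(T')\le C_K(h_{T'}/h_T)^{1/2}a(T)\qquad\text{for all }T'\in\FF,\ T'\subset B.\label{reverse}
\end{gather}
\end{lemma}

\begin{proof}
The outer bounds in \eqref{ab} hold for $b(T)$ by \eqref{Sup} and \eqref{Slow}. Also $b(T)\lesssim a(T)$ by \eqref{mean}.

We next prove \eqref{doubling} with $b(T)$ in place of $a(T)$. If $Kh_T\le c_1r_T$, then $\Omega\cap B$ is convex and
\begin{equation}\label{far}
 h_T^{p+1}\sup_{\Omega\cap B}|D^{p+1}\Phi|\le b(T)+CK(h_T/r_T)^{p+2}w_T\le C_Kb(T).
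\end{equation}
In this case take for $P$ the Taylor polynomial at $x_T$. Otherwise $r_T$ and $h_T$ are comparable, with constants depending on $K$. If $z\in Z$ is nearest to $x_T$, then $B\subset B(z,C_Kh_T)$ and $h_T^{\gamma_z}\le C_Kb(T)$, so \eqref{Sint} applies.

Using \eqref{interp} on $T$, with $K=1$, we get $a(T)\lesssim b(T)$. This completes \eqref{ab} and \eqref{doubling}. Using \eqref{interp} on $T'$ gives \eqref{reverse}.
\end{proof}

By \eqref{ab} there is $\Gamma>0$ such that
\begin{equation}\label{powers}
 h_T^\Gamma\lesssim a(T)\lesssim h_T^{1/2},\qquad T\in\FF .
\end{equation}

\begin{lemma}\label{lem:count}
For $\tau>0$,
\begin{equation}\label{count}
 \#\{T\in\FF:\ a(T)\ge\tau\}\lesssim\tau^{-2/(p+1)} .
\end{equation}
On fine meshes, for every $i\in\cJ$,
\begin{equation}\label{lower}
 \|\nabla e_i\|^2\gtrsim\|\nabla(v_i-u_i)\|^2\gtrsim N^{-p},\qquad
 \|v_i-u_i\|_{L^1}\gtrsim N^{-(p+1)/2}.
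\end{equation}
\end{lemma}

\begin{proof}
Consider the triangles with $a(T)\ge\tau$ and $R/2<r_T\le R$. They lie within distance $CR$ of $Z$, and \eqref{ab} gives $h_T\gtrsim R\,(\tau R^{-1/2})^{1/(p+1)}$. By \eqref{forest} there are $\lesssim\tau^{-2/(p+1)}R^{1/(p+1)}$ of them. Summing over dyadic $R\lesssim1$ proves \eqref{count}.

Eigenfunctions are analytic, so none is a polynomial on an open set. The eigenspaces are finite dimensional and $\|v_i\|\asymp1$. Hence $|D^{p+1}v_i|\gtrsim1$ on some disc in $\Omega$ of radius $\gtrsim1$. For the triangles inside this disc, \eqref{mean} gives
\[
 h_T^{p+1}\lesssim\|\nabla(v_i-u_i)\|_T,\qquad h_T^{p+3}\lesssim\|v_i-u_i\|_{L^1(T)} .
\]
On a fine mesh these triangles satisfy $\sum h_T^2\gtrsim1$, and there are at most $N$ of them. H\"older's inequality yields the two bounds in terms of $N$. The first inequality in \eqref{lower} follows from $\|\nabla\zeta_i\|\lesssim\|e_i\|\lesssim\|\nabla e_i\|$.
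\end{proof}

\section{Local residual estimates on an arbitrary fine mesh}\label{sec:local}

We now compare the indicators $\eta(T)$, which depend on the whole mesh, with the numbers $a(T)$. No restriction on the grading is imposed.

\subsection{A duality estimate}

\begin{lemma}\label{lem:dual}
There is $\alpha>0$ with the following property. Let $x\in\overline\Omega$, and let $f\in L^2(\R^2)$ vanish outside $B_s=B(x,s)$ and satisfy $\int f=0$ and $\|f\|\le1/s$. Then, for $K\ge2$,
\begin{equation}\label{dual}
 |(f,e_i)|\lesssim\max\{\eta(T):T\cap B_{Ks}\ne\emptyset\}+K^{-\alpha}\eta_* .
\end{equation}
Consequently, for all discs $B$ of radius $s$ and all $1\le q<\infty$,
\begin{equation}\label{bmo}
 s^{-1}\inf_c\|e-c\|_B\lesssim\eta_*,\qquad\|e\|_{L^q}\lesssim q\,\eta_* .
\end{equation}
\end{lemma}

\begin{proof}
Let $g=\mH^{-1}(f|_\Omega)$. Since $\|\nabla g\|^2=(f,g)$ and $f$ has mean zero, the Poincar\'e inequality on $B_s$ gives $\|\nabla g\|\lesssim1$.

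Put $F(t)=\|\nabla g\|^2_{\R^2\setminus B_t}$. For $s\le t\le t_0$ take a cutoff $\chi$ for $B_t$, and take $c$ from \eqref{poinc} for $g$ and $A=B_{8t}\setminus B_t$. The function $\psi=g-\chi(g-c)$ lies in $H^1_0(\Omega)$ and equals $c$ on $B_s$. Hence $(\nabla g,\nabla\psi)=(f,\psi)=0$, and so
\[
 F(8t)\le\int(1-\chi)|\nabla g|^2=\int(g-c)\nabla\chi\cdot\nabla g\le C\big(F(t)-F(8t)\big).
\]
Thus $F(8t)\le\frac C{1+C}F(t)$. Since $F$ decreases and vanishes beyond the diameter of $\Omega$, iteration gives $F(t)\lesssim(s/t)^{2\alpha}$ for all $t\ge s$.

Next let $x'\in\overline\Omega$ and $t>0$. Apply \eqref{reg} to $\chi(g-c)$, where now $\chi$ is a cutoff for $B(x',t)$. By \eqref{poinc} and H\"older's inequality,
\[
 \|D^2g\|_{L^1(B(x',t))}\lesssim\|\nabla g\|_{B(x',8t)}+t\|f\|_{B(x',2t)} .
\]
In particular $\|D^2g\|_{L^1(B_{2s})}\lesssim1$. For $R\ge2s$, cover $\Omega\cap(B_{2R}\setminus B_R)$ by a bounded number of discs of radius $R/16$ centred in this set. This gives
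\[
 \|D^2g\|_{L^1(B_{2R}\setminus B_R)}\lesssim F(R/2)^{1/2}\lesssim(s/R)^\alpha .
\]
Summing, we find $\|D^2g\|_{L^1(\Omega)}\lesssim1$ and $\|D^2g\|_{L^1(\Omega\setminus B_{Ks})}\lesssim K^{-\alpha}$. Since $(f,e_i)=(\nabla g,\nabla e_i)$, \eqref{dual} follows from \eqref{W21}.

Taking the supremum over $f$ proves the first bound in \eqref{bmo} for discs centred in $\overline\Omega$. Any other disc which meets $\Omega$ lies in such a disc of twice the radius. The second bound follows from the John--Nirenberg inequality, because $e$ vanishes outside $\Omega$.
\end{proof}

Together with Lemma \ref{lem:TK} this shows that, on fine meshes,
\begin{equation}\label{zeta}
 \|\zeta\|_{L^\infty}+\|\nabla\zeta\|\lesssim\eta_*,\qquad
 \|\nabla\zeta\|_{B(x,t)}\lesssim t^{1/2}\eta_* .
\end{equation}

\subsection{Control of the pollution}
The constant in \eqref{bmo} is the same at every scale. We use this to find an annulus around $T$ which carries little energy.

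\begin{proposition}\label{prop:poll}
For every $\delta>0$ there are $C_\delta,h_\delta>0$ such that, if $h_\cT\le h_\delta$,
\[
 \eta(T)+\|\nabla e\|_T\le C_\delta\,a(T)+\delta\eta_*\qquad\text{for all }T\in\cT .
\]
\end{proposition}

\begin{proof}
Write $e=y+d$, where $y=Iv-u$ has components in $V$ and $d=v-Iv+\zeta$. Fix $T\in\cT$ and put $B_t=B(x_T,t)$ and $A_t=B_{\Lambda t}\setminus B_{t/\Lambda}$. We first show that
\begin{equation}\label{cacc}
 \|\nabla y\|_{B_t}\lesssim t^{-1}\|y-c\|_{A_t}+\|\nabla d\|_{B_{\Lambda t}}
\end{equation}
for $t\ge\Lambda h_T$ and admissible $c$.

Let $\chi$ be a cutoff for $B_t$, and put $\tilde y=y-c$ and $\varrho=\chi^2\tilde y-I(\chi^2\tilde y)$. By \eqref{Lambda}, the triangles which meet the support of $\chi$ lie in $B_{\Lambda t}$. Those on which $\chi$ is not constant lie in $A_t$, and $\varrho$ vanishes on all others. On a triangle $T'\subset A_t$ we have the superapproximation estimate of \cite{DGS},
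\[
 \|\nabla\varrho\|_{T'}\lesssim h_{T'}^{p+1}\|D^{p+1}(\chi^2\tilde y)\|_{L^\infty(T')}
 \lesssim\frac{h_{T'}}t\Big(\|\chi\nabla y\|_{T'}+\frac1t\|\tilde y\|_{T'}\Big).
\]
It follows from the Leibniz rule and inverse inequalities, since $D^{p+1}\tilde y=0$ on $T'$, $h_{T'}\lesssim t$, and $\chi$ varies by $\lesssim h_{T'}/t$ on $T'$.

Set $X=\|\chi\nabla y\|$ and $Y=t^{-1}\|\tilde y\|_{A_t}$. Using $h_{T'}\|\nabla y\|_{T'}\lesssim\|\tilde y\|_{T'}$ we get
\[
 |(\nabla y,\nabla\varrho)|\lesssim Y(X+Y),\qquad\|\nabla I(\chi^2\tilde y)\|\lesssim X+Y .
\]
The components of $I(\chi^2\tilde y)$ belong to $V$, so Galerkin orthogonality gives
\begin{align*}
 X^2&=(\nabla y,\nabla\varrho)-(\nabla d,\nabla I(\chi^2\tilde y))-2(\chi\nabla y,\tilde y\nabla\chi)\\
 &\lesssim\big(Y+\|\nabla d\|_{B_{\Lambda t}}\big)(X+Y).
\end{align*}
This proves \eqref{cacc}.

Now fix $n\ge1$ and put $R=\Lambda^{2n}h_T$ and $D=\|\nabla d\|_{B_{\Lambda R}}$. We take the mesh so fine that $R\le t_0$. Apply \eqref{cacc} with $t=R$, and \eqref{poinc} with $A=B_{\Lambda R}$. Since $y=e-d$, \eqref{bmo} yields
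\[
 \|\nabla y\|_{B_R}\lesssim\eta_*+D,
\]
with a constant independent of $n$. The $n$ annuli $A_t$ with $t=\Lambda^{2j-1}h_T$, $1\le j\le n$, are disjoint and lie in $B_R$. One of them therefore satisfies $\|\nabla y\|_{A_t}\lesssim n^{-1/2}(\eta_*+D)$. For this $t$ apply \eqref{cacc} again, now using \eqref{poinc} with $A=A_t$. As $\omega_T\subset B_t$, we obtain from \eqref{releff}
\[
 \eta(T)+\|\nabla e\|_T\lesssim\|\nabla e\|_{B_t}\lesssim n^{-1/2}\eta_*+D .
\]

It remains to bound $D$. The triangles which meet $B_{\Lambda R}$ lie in $B_{\Lambda^2R}$. Apply \eqref{interp} on each of them, with the one polynomial supplied by \eqref{doubling} for $K=\Lambda^{2n+2}$. The $\ell^2$-norm is at most the $\ell^{4/3}$-norm and $v=M\Phi$, so $\|\nabla(v-Iv)\|_{B_{\Lambda R}}\le C_na(T)$. With \eqref{zeta} this gives
\[
 D\le C_na(T)+C_nh_T^{1/2}\eta_* .
\]
Choose first $n$ large and then $h_\delta$ small.
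\end{proof}

\begin{theorem}\label{thm:local}
On fine meshes $\eta_*\asymp a_*$ and $\max_T\|\nabla e\|_T\lesssim a_*$. Furthermore:
\begin{enumerate}
\item[(i)] For every $\kappa>0$ there is $c_\kappa>0$ such that $\eta(T)\ge\kappa a_*$ implies $a(T)\ge c_\kappa a_*$. The required fineness depends on $\kappa$.
\item[(ii)] There is $\kappa_0>0$ such that, for every $T\in\cT$ with $a(T)\ge a_*/2$, some $T'\in\cT$ satisfies
\[
 \eta(T')>\kappa_0a_*,\qquad h_{T'}\asymp h_T,\qquad\dist(T,T')\lesssim h_T .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Proposition \ref{prop:poll} with $\delta=1/2$ gives $\eta_*\lesssim a_*$, and then $\|\nabla e\|_T\lesssim a_*$. Choosing $\delta$ so that $\delta\eta_*\le\kappa a_*/2$ gives (i).

For $T\in\cT$ the functions $f_\beta$ annihilate $u$, so $(f_\beta,v)=(f_\beta,e-\zeta)$. Combining \eqref{ab}, \eqref{mean}, \eqref{dual} and \eqref{zeta}, we get for $K\ge2$
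\[
 a(T)\lesssim\max\{\eta(T'):T'\cap B(x_T,Kh_T)\ne\emptyset\}+(K^{-\alpha}+h_T^{1/2})\eta_* .
\]
In particular $a_*\lesssim\eta_*$. If $a(T)\ge a_*/2$, the last term can be absorbed by fixing $K$ large and taking the mesh fine. So some $T'$ which meets $B(x_T,Kh_T)$ has $\eta(T')>\kappa_0a_*$. By \eqref{Lambda} it lies in $B(x_T,\Lambda Kh_T)$. By (i) we have $a(T')\gtrsim a_*\ge a(T)$, and \eqref{reverse} then forces $h_{T'}\gtrsim h_T$.
\end{proof}

\section{Equidistribution along the adaptive loop}\label{sec:equi}

We come to the main result. Here $u$, $v$, $e$ and $\eta$ refer to the mesh $\cT_\ell$.

\begin{theorem}\label{thm:main}
There is $\theta_0\in(0,1/2]$, depending only on $\Omega$, $\cT_0$, $p$ and $\cJ$, with the following property. Let the loop use {\rm(M)} with any $0<\vartheta\le1$, or {\rm(D)} with $0<\theta\le\theta_0$. Then $h_{\cT_\ell}\to0$, and for all sufficiently large $\ell$ and every $T\in\cT_\ell$,
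\begin{equation}\label{main}
 \|\nabla(v-u)\|_T\asymp a(T)\asymp\eta_*\asymp N_\ell^{-(p+1)/2}.
\end{equation}
\end{theorem}

\begin{proof}
We shall use repeatedly that a triangle of $\FF$ is marked at most once.

\emph{Step 1: the meshes become fine.} We argue as in \cite{GMZ}. The Ritz values decrease, so the Ritz vectors are bounded in $H^1_0(\Omega)$. Along a subsequence they converge in $L^2$. Now $u_i$ is the Galerkin projection of $\mu_i\mH^{-1}u_i$, and the Galerkin projections converge strongly because the spaces are nested. So the subsequence converges in $H^1_0(\Omega)$.

In each step a triangle with indicator $\eta_*$ is marked. These triangles are distinct, so their diameters tend to zero. Inverse inequalities give $\eta(T)\lesssim\|u\|_{H^1(\omega_T)}$, and hence $\eta_*\to0$ along the subsequence. By \eqref{W21} the limit of $u_i$ is a normalized eigenfunction. If $h_{\cT_\ell}$ did not tend to zero, some triangle would remain in all later meshes. The limit would be a polynomial there, which is impossible.

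Write $a_\ell$ for the value of $a_*$ on $\cT_\ell$. This sequence is positive, nonincreasing, and tends to zero by \eqref{powers}. Fix $\ell_0$ so that the estimates for fine meshes which are used in Step 2 apply for $\ell\ge\ell_0$. Let $t_\ell$ be the smallest indicator in $\cM_\ell$. Under both strategies every triangle with $\eta(T)>t_\ell$ is marked.

\emph{Step 2: $a_\ell\asymp N_\ell^{-(p+1)/2}$ for large $\ell$.} By \eqref{lower}, \eqref{releff} and Theorem \ref{thm:local},
\begin{equation}\label{sumeta}
 N_\ell^{-p}\lesssim\sum_{T\in\cT_\ell}\eta(T)^2\lesssim N_\ell\,a_\ell^2 .
\end{equation}
In view of \eqref{closure} it remains to prove
\begin{equation}\label{goal}
 S_\ell\lesssim a_\ell^{-2/(p+1)} .
\end{equation}

Consider (M) first. For $\ell_0\le j<\ell$ we have $t_j\gtrsim a_j$. By Theorem \ref{thm:local}(i), each $T\in\cM_j$ satisfies $a(T)\gtrsim a_j\ge a_\ell$. So \eqref{goal} follows from \eqref{count}.

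Now consider (D). Call step $\ell$ \emph{high} if $t_\ell>\kappa_0a_\ell$, and \emph{low} otherwise. Let $\ell(\nu)$ be the first index with $a_\ell\le2^{-\nu}$, and choose $\nu_0\ge0$ with $\ell(\nu_0)\ge\ell_0$. For $\nu\ge\nu_0$ we examine the steps $\ell(\nu)\le\ell<\ell(\nu+1)$, during which $2^{-\nu-1}<a_\ell\le2^{-\nu}$.

A triangle marked in one of the high steps has $a(T)\gtrsim2^{-\nu}$, by Theorem \ref{thm:local}(i). By \eqref{count}, the high steps together mark at most $C2^{2\nu/(p+1)}$ triangles.

We claim that there are at most $k$ low steps, where $k$ depends neither on $\nu$ nor on $\theta$. Suppose the range of steps is not empty, and choose $T$ in its last mesh with $a(T)>2^{-\nu-1}$. For $\ell$ in the range let $T_\ell\in\cT_\ell$ be the triangle containing $T$. Then
\[
 a_\ell/2\le a(T)\le a(T_\ell)\le2a(T).
\]
By \eqref{reverse} this implies $h_{T_\ell}\asymp h_T$. Theorem \ref{thm:local}(ii), applied to $T_\ell$, provides $T'_\ell\in\cT_\ell$ with
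\[
 \eta(T'_\ell)>\kappa_0a_\ell,\qquad h_{T'_\ell}\asymp h_T,\qquad\dist(T,T'_\ell)\lesssim h_T .
\]
By \eqref{forest}, only a bounded number $k$ of triangles in $\FF$ have the last two properties. In a low step $T'_\ell$ is marked, so different low steps give different triangles $T'_\ell$. This proves the claim.

The $\lceil\theta N_\ell\rceil$ largest indicators always satisfy the D\"orfler criterion. Hence $\#\cM_\ell\le\theta N_\ell+1$, and \eqref{closure} gives $S_{\ell+1}\le(1+C_0\theta)S_\ell+1$. We use this in the low steps, and the previous count in the high steps, to obtain
\[
 S_{\ell(\nu+1)}\le(1+C_0\theta)^k\big(S_{\ell(\nu)}+C2^{2\nu/(p+1)}+k\big).
\]
Choose $\theta_0\le1/2$ with $(1+C_0\theta_0)^k\le2^{1/(p+1)}$. Iteration gives
\[
 S_{\ell(\nu)}\le2^{(\nu-\nu_0)/(p+1)}S_{\ell(\nu_0)}+C'2^{2\nu/(p+1)},
\]
which is $\lesssim2^{2\nu/(p+1)}$ for large $\nu$. If $\ell(\nu)\le\ell<\ell(\nu+1)$, then $S_\ell\le S_{\ell(\nu+1)}$ and $a_\ell\le2^{-\nu}$. This proves \eqref{goal}.

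\emph{Step 3: no triangle is too small.} We have $t_\ell\gtrsim a_\ell$ for large $\ell$. For (M) this was already noted. For (D), the segment $\cM_\ell$ without its last triangle fails the criterion. All the remaining indicators are at most $t_\ell$, so
\[
 N_\ell t_\ell^2\ge(1-\theta)\sum_{T\in\cT_\ell}\eta(T)^2\gtrsim N_\ell^{-p}
\]
by \eqref{sumeta}, and Step 2 gives the assertion. By Theorem \ref{thm:local}(i) there is thus $\ell_1$ such that $a(T)\gtrsim a_j$ for all $T\in\cM_j$, $j\ge\ell_1$.

By Step 1, for large $\ell$ every $T'\in\cT_\ell$ was created in some step $j$ with $\ell_1\le j<\ell$. Let $T\in\cM_j$ be as in \eqref{locality}. Then $T\subset B(x_{T'},Kh_{T'})$ with a fixed $K$, and \eqref{reverse} gives
\[
 a(T')\gtrsim a(T)\gtrsim a_j\ge a_\ell .
\]
So $a(T')\asymp a_\ell\asymp\eta_*$ for all $T'\in\cT_\ell$. Finally, $\Phi=M^{-1}v$, Theorem \ref{thm:local} and \eqref{zeta} give
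\[
 a(T')\lesssim\|\nabla(v-u)\|_{T'}\le\|\nabla e\|_{T'}+\|\nabla\zeta\|\lesssim a_\ell .\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:rates}
Under the assumptions of Theorem \ref{thm:main}, for large $\ell$, all $i\in\cJ$ and $1\le q<\infty$,
\begin{gather}
 \mu_i-\lambda_i\asymp\|\nabla e_i\|^2\asymp N_\ell^{-p},\label{evrate}\\
 N_\ell^{-(p+1)/2}\lesssim\|v_i-u_i\|_{L^q}\lesssim q\,N_\ell^{-(p+1)/2},\label{Lq}\\
 \|v_i-u_i\|_{L^\infty}\lesssim N_\ell^{-(p+1)/2}\log N_\ell .\label{Linf}
\end{gather}
\end{corollary}

\begin{proof}
The bounds for $\|\nabla e_i\|$ follow from \eqref{lower}, \eqref{releff} and \eqref{main}. Since $\|e_i\|^2\lesssim N_\ell^{-p-1}$ by \eqref{bmo}, Lemma \ref{lem:TK} gives \eqref{evrate}. Estimate \eqref{Lq} follows from \eqref{lower}, \eqref{bmo} and \eqref{zeta}.

By \eqref{interp} and \eqref{doubling} we have $\|v-Iv\|_{L^\infty(T)}\lesssim a(T)$. An inverse inequality for $Iv-u$ then gives
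\[
 \|v-u\|_{L^\infty(T)}\lesssim a(T)+h_T^{-2/q}\|v-u\|_{L^q} .
\]
By \eqref{powers} and \eqref{main}, $h_T\gtrsim N_\ell^{-p-1}$. Take $q=\log N_\ell$.
\end{proof}

The lower bounds \eqref{lower} hold on every fine mesh. So the orders in \eqref{evrate} and \eqref{Lq} are the best possible.

\begin{remark}\label{rem:grading}
Let $z$ be a corner with $\gamma=\gamma_z<p+1$. Near $z$ we have $a(T)\asymp h_T^{p+1}r_T^{\gamma-p-1}$, and \eqref{main} becomes
\[
 h_T\asymp N_\ell^{-1/2}\,r_T^{\,1-\gamma/(p+1)} .
\]
Thus the loop produces a power grading of the kind which is prescribed a priori in \cite{BKP}.

A restriction on the speed of refinement is necessary here. By \eqref{locality} the triangles of $\cT_\ell$ have generation at most $\ell$, so $a_\ell\gtrsim2^{-\gamma\ell/2}$. Hence \eqref{main} forces $N_\ell\lesssim2^{\gamma\ell/(p+1)}$, and it fails for any marking which makes the meshes grow faster. We do not determine the largest admissible $\theta$.
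\end{remark}

\section{Asymptotic exactness of the hierarchical estimator}\label{sec:exact}

The computable approximation $\hat e_i\in\hat V$ of $e_i$ is defined by
\begin{equation}\label{hate}
 (\nabla\hat e_i,\nabla\psi)=\mu_i(u_i,\psi)-(\nabla u_i,\nabla\psi),\qquad\psi\in\hat V .
\end{equation}
It is the Galerkin projection of $e_i$, so Lemma \ref{lem:TK} gives \eqref{split}. We first show that the \emph{total} error of degree $p+1$ is not much larger than the \emph{largest local} error of degree $p$.

\begin{lemma}\label{lem:higher}
On fine meshes, $\|\nabla(\Phi-\hat I\Phi)\|^2\lesssim a_*^{2-1/(p+2)}$. If $\Phi$ is nondegenerate, then $\|\nabla(\Phi-\hat I\Phi)\|^2\lesssim a_*^2|\log a_*|$.
\end{lemma}

\begin{proof}
Each generation contains a bounded number of triangles with $h_T>c_1r_T$. By \eqref{interp}, \eqref{doubling} and \eqref{powers}, such a triangle of $\cT$ contributes $\lesssim\min(a_*^2,h_T)$. Together they contribute $\lesssim a_*^2|\log a_*|$.

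For the other triangles put
\[
 \Theta=r^{p+1}|D^{p+1}\Phi|/w,\qquad\sigma=(a_*/w)^{1/(p+2)} .
\]
On $T$ we have $(h_T/r)^{p+1}w\,\Theta\lesssim a_*$ by \eqref{far}. By \eqref{ab} we have $h_T/r\lesssim\sigma$, and hence $(h_T/r)^{p+1}w\,\sigma\lesssim a_*$. Using \eqref{Sup},
\[
 \|\nabla(\Phi-\hat I\Phi)\|_T^2\lesssim h_T^{2p+2}\|D^{p+2}\Phi\|_T^2
 \lesssim a_*^2\int_T\frac{dx}{r^2(\Theta+\sigma)^2}.
\]
We estimate the integral on the shells $\Omega_R=\{x\in\Omega:R/2<r(x)\le R\}$, for dyadic $R\lesssim1$. There $\sigma\gtrsim\sigma_R:=(a_*R^{-1/2})^{1/(p+2)}$. We claim that
\begin{equation}\label{sublevel}
 |\{x\in\Omega_R:\ \Theta(x)\le s\}|\lesssim sR^2,\qquad s>0 .
\end{equation}
Only small $s$ need be considered. Cover $\Omega_R$ by a bounded number of discs $B$, centred in $\Omega_R$, whose radius is a small fixed multiple of $R$. Suppose $\Theta\le s$ at some point of $B\cap\Omega$. By \eqref{Slow}, some entry $\psi$ of $D^{p+1}\Phi$ satisfies $|\partial_j\psi|\gtrsim wR^{-p-2}$ there, for $j=1$ or $j=2$. By \eqref{Sup} with $k=p+3$ this persists on the convex set $B\cap\Omega$. So each line in the direction $j$ meets $B\cap\{\Theta\le s\}$ in a set of length $\lesssim sR$. This proves \eqref{sublevel}.

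It follows that
\[
 \int_{\Omega_R}\frac{dx}{r^2(\Theta+\sigma)^2}
 \lesssim\int_0^\infty\frac{s\,ds}{(s+\sigma_R)^3}\lesssim\frac1{\sigma_R}.
\]
The sum over $R$ is $\lesssim a_*^{-1/(p+2)}$. If $\Phi$ is nondegenerate, then $\Theta\gtrsim1$. Each shell then contributes $\lesssim\min(1,1/\sigma_R)$, and the sum is $\lesssim|\log a_*|$.
\end{proof}

\begin{theorem}\label{thm:exact}
Let the assumptions of Theorem \ref{thm:main} hold. Put $\varepsilon_\ell=N_\ell^{-1}\log N_\ell$ if $\Phi$ is nondegenerate, and $\varepsilon_\ell=N_\ell^{-(p+3)/(2p+4)}$ otherwise. For large $\ell$ the following statements hold.
\begin{enumerate}
\item[(i)] For every $i\in\cJ$,
\[
 \bigg|\frac{\|\nabla\hat e_i\|^2}{\mu_i-\lambda_i}-1\bigg|\lesssim\varepsilon_\ell,
 \qquad\|\nabla(e_i-\hat e_i)\|^2\lesssim\varepsilon_\ell\|\nabla e_i\|^2 .
\]
\item[(ii)] For every $\delta>0$, all but at most $C\delta^{-2}\varepsilon_\ell N_\ell$ triangles $T\in\cT_\ell$ satisfy
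\[
 \|\nabla(v-u-\hat e)\|_T\le\delta\,\|\nabla(v-u)\|_T .
\]
\item[(iii)] If $D^{p+1}\Phi$ is unbounded, then
\[
 1-\frac{\sum_{i\in\cJ}\|\nabla\hat e_i\|^2}{\sum_{i\in\cJ}(\mu_i-\lambda_i)}
 \gtrsim\frac{\log N_\ell}{N_\ell}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
The function $\hat e_i$ is the best approximation from $\hat V$ to $e_i=v_i-u_i+\zeta_i$. Compare it with $\hat Iv_i-u_i$. By Lemma \ref{lem:higher}, \eqref{zeta} and \eqref{main},
\[
 \|\nabla(e-\hat e)\|^2\lesssim\|\nabla(\Phi-\hat I\Phi)\|^2+\|\nabla\zeta\|^2
 \lesssim\varepsilon_\ell N_\ell^{-p}.
\]
Also $\|e\|^2\lesssim N_\ell^{-p-1}$ by \eqref{bmo}. Now (i) follows from \eqref{split} and \eqref{evrate}.

In the same way $\|\nabla(v-u-\hat e)\|^2\lesssim\varepsilon_\ell N_\ell^{-p}$. By \eqref{main}, a triangle which violates the inequality in (ii) contributes $\gtrsim\delta^2N_\ell^{-p-1}$ to this quantity. This proves (ii).

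In (iii), \eqref{Sup} shows that $\gamma_z<p+1$ for some $z\in Z$. For triangles in a fixed small disc $B(z,2R_0)$, Lemma \ref{lem:struct}, \eqref{mean}, \eqref{ab} and \eqref{main} give
\[
 \min_{P\in\PP_{p+1}}\|\nabla(v-P)\|_T\gtrsim(h_T/r_T)^{p+2}w_T
 \gtrsim\frac{h_T}{r_T}\,a(T)\gtrsim\frac{h_T}{r_T}\,N_\ell^{-(p+1)/2}.
\]
Summing over these triangles,
\[
 \sum_T\frac{h_T^2}{r_T^2}\gtrsim\int_{\Omega\cap\{h_{\cT_\ell}<|x-z|<R_0\}}\frac{dx}{|x-z|^2}
 \gtrsim\log N_\ell,
\]
since $h_{\cT_\ell}^\Gamma\lesssim N_\ell^{-(p+1)/2}$ by \eqref{powers}. Both $\|\nabla\zeta\|^2$ and $\|e\|^2$ are $O(N_\ell^{-p-1})$. So for large $\ell$, \eqref{split} gives
\[
 \sum_{i\in\cJ}\big(\mu_i-\lambda_i-\|\nabla\hat e_i\|^2\big)\gtrsim N_\ell^{-p-1}\log N_\ell .
\]
Dividing by $\sum_i(\mu_i-\lambda_i)\asymp N_\ell^{-p}$ proves (iii).
\end{proof}

\begin{remark}
The second estimate in (i) says that the saturation constant tends to zero. For nondegenerate $\Phi$, the corrected value $\mu_i-\|\nabla\hat e_i\|^2$ approximates $\lambda_i$ with error $O(N_\ell^{-p-1}\log N_\ell)$. Up to the logarithm this is the optimal order for degree $p+1$, although the mesh was adapted for degree $p$. The theorem concerns the full linear problem \eqref{hate}. We make no claim of exactness for the cheaper variants which solve it only in a complement of $V$.
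\end{remark}

\section{A simple source problem}\label{sec:source}

The same argument applies to the usual model problem $-\Delta\phi=1$, and slightly more generally. In this section the constants and $\theta_0$ depend on the right-hand side instead of on $\cJ$.

\begin{theorem}
Let $f_0\in\PP_p$, and assume that $\phi=\mH^{-1}f_0$ is not a polynomial of degree at most $p$. Let $u\in V$ and $\hat u\in\hat V$ be the Galerkin approximations of $\phi$. Run the loop with $f_0$ in place of $\mu_iu_i$ in \eqref{eta}. Then Theorem \ref{thm:main}, \eqref{Lq} and \eqref{Linf} hold with $v=\Phi=\phi$. Under the same conditions on the marking, for large $\ell$,
\[
 \|\nabla(\phi-\hat u)\|^2\lesssim N_\ell^{-(p+3)/(2p+4)}\|\nabla(\phi-u)\|^2 .
\]
\end{theorem}

\begin{proof}
Take $e=\phi-u$, $\zeta=0$ and $M=1$, so that Lemma \ref{lem:TK} is not needed. Estimates \eqref{releff} and \eqref{W21} are unchanged. The derivatives of $\phi$ of order at least $p+1$ are harmonic, which gives \eqref{mean}. By analyticity $\phi$ agrees with an element of $\PP_p$ on no open set. This is what Lemma \ref{lem:count} and Step 1 of Theorem \ref{thm:main} require.

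It remains to replace Lemma \ref{lem:struct}. Near an interior point, $\phi$ is the sum of a harmonic function and a polynomial of degree at most $p+2$. So the first homogeneous part outside $\PP_p$ is harmonic, or is a polynomial of degree $p+1$ or $p+2$. These are the two cases in the proof of that lemma.

Near a boundary point $z$ let $\Omega$ be the sector $0<\arg\xi<\omega$. For each homogeneous part of $f_0$ choose a homogeneous polynomial solution, of degree $n$ with $2\le n\le p+2$. Subtracting a multiple of $\re\xi^n$ makes it vanish on the first side. To make it vanish on the second side, subtract a multiple of $\im\xi^n$ or, if $\sin n\omega=0$, of $\im(\xi^n\log\xi)$. The difference between $\phi$ and the sum of these functions is a series $\sum_{j\ge1}c_j\im\xi^{j\pi/\omega}$. So the only new case is that the first part outside $\PP_p$ contains $\im(\xi^n\log\xi)$.

If $n\le p$, put $\gamma_z=n$. The derivatives of order $k\ge p+1$ of this term have size $\asymp|\xi|^{n-k}$, which gives \eqref{Sup} and \eqref{Slow}. Modulo $\PP_p$ the term equals $\im(\xi^n\log(\xi/R))$, so \eqref{Sint} follows by scaling.

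If $n\in\{p+1,p+2\}$, put $L(t)=\log(2+1/t)$. Then $|D^{p+1}\phi|\asymp|\xi|^{n-p-1}L(|\xi|)$ near $z$. Now \eqref{Sup}--\eqref{Sint} hold with the factor $|x-z|^nL(|x-z|)$ in $w$, and with $R^{n-1/2}L(R)$ on the right of \eqref{Sint}. This factor takes comparable values at comparable distances from $z$, and it lies between constant multiples of $|x-z|^n$ and $|x-z|^{1/2}$. Nothing more about $w$ was used in Lemmas \ref{lem:a} and \ref{lem:count}, in \eqref{powers}, or in the first estimate of Lemma \ref{lem:higher}.

The proofs in Section \ref{sec:local}, and those of Theorem \ref{thm:main}, \eqref{Lq} and \eqref{Linf}, now apply as written. The last assertion follows from Lemma \ref{lem:higher} and \eqref{main}.
\end{proof}

\section{Conclusion}

The estimates of \cite{Gru} lose their sharpness at one point, where the $\mH^{-1}$-norm of the residual is replaced by a computable quantity. For the Dirichlet Laplacian on a Lipschitz polygon, with maximum marking or sorted D\"orfler marking with a small parameter, this loss disappears in the limit. The reason is that the loop gives every triangle a comparable share of the error, so the few triangles on which a higher degree does not help become negligible.

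The results are asymptotic, and neither the constants nor $\theta_0$ are explicit. The dimension enters through Lemma \ref{lem:dual}: in the plane the local energy and the mean oscillation scale in the same way. The three-dimensional case needs a different estimate and is not treated here.

\end{document}
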